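# A short proof of the error bounds for incremental truncated higher-order singular value decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the error bounds of Zeng, Ng and Jiang for the algorithms iT-HOSVD and iST-HOSVD. The setting is theirs: slices arrive along one mode, the truncation rank is fixed, the initial factors come from truncated SVDs, and arithmetic is exact. The proof follows the norm of the retained singular values and uses only the Pythagorean theorem and the optimality of the matrix SVD. It strengthens both bounds by replacing their sums with square roots of sums of squares. A third-order example attains the stronger bounds at every step.

**Keywords** Incremental SVD · Truncated higher-order singular value decomposition · Error bound

**Mathematics Subject Classification** 15A18 · 15A69 · 65F99

## 1 Introduction

Videos and other multiway data are often compressed by truncating the higher-order singular value decomposition (HOSVD) [5]. The modes may be truncated independently (T-HOSVD) or one after another (ST-HOSVD) [11]. For a tensor that grows slice by slice, Zeng, Ng and Jiang [12] combined these methods with SVD updating [2] to obtain the algorithms iT-HOSVD and iST-HOSVD. Their main theoretical results are the error bounds [12, Theorems 2 and 3].

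The proof in [12] follows the error of a reconstructed low-rank matrix in each mode. It splits this error by the triangle inequality, identifies one part with the truncation error of a bordered matrix, and estimates that part through a QR factor. It then passes to tensors by three external results: the optimality of the core tensor [6, Theorem 4.1], a projection inequality [11, (5.1)], and the ST-HOSVD error bound [11, Theorem 6.5].

For matrices, the truncation errors of successive updates are known to accumulate in squares. The closest result is that of Himpe, Leibner and Rave [9, Theorem 3.3 and Remark 3.8]. Related statements appear in Staykov [10, Sect. 2.6] and in De et al. [4, Proposition 1], where they support a different streaming Tucker algorithm with adaptive ranks. These results are expressed through what each update discards.

We estimate what each update retains. The old basis is a competitor for the new one, so the sum of the squared singular values grows by at least the squared norm of the part of the new data that the old basis captures. This observation gives the following.

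1. Both theorems of [12] follow from one short matrix lemma and one telescoping sum. We need no reconstructed unfoldings, no estimates on bordered matrices, no orthogonality relations among the parts discarded at different times, and no cited result on tensors.
2. Under the same assumptions, the sums in the bounds of [12] can be replaced by square roots of sums of squares. An example attains the resulting bounds.

The ingredients have precedents. The matrix estimate in Lemma 1 is known in substance [9]. The identity $\mathbf M\mathbf V=\mathbf U\boldsymbol\Sigma$ in its proof is familiar from recursive subspace methods [1, 3]. Comparing the squared norm of a sketch with that of the data is a device from the analysis of Frequent Directions [8]. The telescoping over modes, which we reprove, is from [11]. Our contribution is the short derivation and the stronger bounds for these two algorithms.

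Sections 2 and 3 fix the notation and recall the algorithms. The theorems and their proofs are in Sect. 4. Section 5 gives the example, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

All arrays are real, and $\|\cdot\|$ is the Frobenius norm. A tensor $\mathcal X$ has mode-$n$ unfolding $\mathbf X_{(n)}$, and $\mathbf M\cdot_n\mathcal X$ is the tensor with mode-$n$ unfolding $\mathbf M\mathbf X_{(n)}$. Products in distinct modes commute. We write $(\mathbf M_1,\dots,\mathbf M_N)\cdot\mathcal X$ for the product in all modes. Vectors and matrices count as tensors of order one and two.

We call $\mathbf Q$ *orthonormal* if $\mathbf Q^\top\mathbf Q=\mathbf I$, and then put $\mathscr P_n^\perp[\mathbf Q]\mathcal X:=(\mathbf I-\mathbf Q\mathbf Q^\top)\cdot_n\mathcal X$. The Pythagorean theorem reads

$$
\|\mathscr P_n^\perp[\mathbf Q]\mathcal X\|^2=\|\mathcal X\|^2-\|\mathbf Q^\top\cdot_n\mathcal X\|^2. \tag{1}
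$$

In particular, multiplication by $\mathbf Q^\top$ does not increase the norm.

We write $(\mathbf U,\boldsymbol\Sigma,\mathbf V)=\operatorname{svd}_R(\mathbf M)$ for any choice of $R$ leading singular triplets of $\mathbf M$. This presupposes that $R$ exceeds neither dimension of $\mathbf M$, but zero and repeated singular values are allowed. We use the standard facts

$$
\mathbf M\mathbf V=\mathbf U\boldsymbol\Sigma,\qquad
\|\boldsymbol\Sigma\|=\|\mathbf U^\top\mathbf M\|\ge\|\mathbf Q^\top\mathbf M\|, \tag{2}
$$

where $\mathbf Q$ is any orthonormal matrix of the same size as $\mathbf U$. In view of (1), the inequality is the Eckart–Young theorem [7]. The best rank-$R$ approximation error is

$$
e_R(\mathbf M):=\|\mathscr P_1^\perp[\mathbf U]\mathbf M\|=\sqrt{\|\mathbf M\|^2-\|\boldsymbol\Sigma\|^2}.
$$

### 2.2 Incremental SVD

Let $\mathbf M_{k+1}=[\,\mathbf M_k\ \ \mathbf B_k\,]$ for $k\ge0$. The incremental SVD of rank $R$ starts from $(\mathbf U_0,\boldsymbol\Sigma_0,\mathbf V_0)=\operatorname{svd}_R(\mathbf M_0)$ and sets

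$$
(\mathbf U_{k+1},\boldsymbol\Sigma_{k+1},\mathbf H_k)=\operatorname{svd}_R\big([\,\mathbf U_k\boldsymbol\Sigma_k\ \ \mathbf B_k\,]\big),\qquad
\mathbf V_{k+1}=\begin{bmatrix}\mathbf V_k&\mathbf 0\\ \mathbf 0&\mathbf I\end{bmatrix}\mathbf H_k. \tag{3}
$$

All $\mathbf U_k$ and $\mathbf V_k$ are orthonormal. In [12, Sects. 2.2 and 3.1], the SVD in (3) is computed, up to transposition, by writing $[\,\mathbf U_k\boldsymbol\Sigma_k\ \ \mathbf B_k\,]=[\,\mathbf U_k\ \ \mathbf P\,]\mathbf D$ with an orthonormal first factor and decomposing $\mathbf D$. How it is computed plays no role below.

## 3 Incremental algorithms

Let $\mathcal A^0\in\mathbb R^{I_1\times\cdots\times I_N}$, and let $\mathcal A^{k+1}$ be obtained by appending a slice $\mathcal B^k\in\mathbb R^{I_1\times\cdots\times I_{N-1}}$ to $\mathcal A^k$ along mode $N$. Fix a truncation rank $(R_1,\dots,R_N)$. At step $t$, each algorithm of [12] returns

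$$
\bar{\mathcal A}^t=(\bar{\mathbf U}_1^t,\dots,\bar{\mathbf U}_N^t)\cdot\bar{\mathcal S}^t
$$

with orthonormal factor matrices.

### 3.1 iT-HOSVD

This algorithm runs (3) in every mode $n$, with $R=R_n$.

1. For $n<N$, take $\mathbf M_0=\mathbf A^0_{(n)}$ and $\mathbf B_k=\mathbf B^k_{(n)}$, and set $\bar{\mathbf U}_n^k=\mathbf U_k$. Then $\mathbf M_k$ equals $\mathbf A^k_{(n)}$ up to the order of its columns.
2. For $n=N$, take $\mathbf M_0=(\mathbf A^0_{(N)})^\top$ and $\mathbf B_k=\operatorname{vec}(\mathcal B^k)$. Then $\mathbf M_k=(\mathbf A^k_{(N)})^\top$, and the factors exchange roles: $\bar{\mathbf U}_N^k=\mathbf V_k$ and $\bar{\mathbf V}_N^k=\mathbf U_k$.

The core tensor is the product of $\mathcal A^t$ with the transposed factors. Thus, for any ordering $\pi_1,\dots,\pi_N$ of the modes with $\pi_1=N$,

$$
\mathcal C^0=\mathcal A^t,\qquad
\mathcal C^j=(\bar{\mathbf U}^t_{\pi_j})^\top\cdot_{\pi_j}\mathcal C^{j-1}\quad(1\le j\le N),\qquad
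\bar{\mathcal S}^t=\mathcal C^N. \tag{4}
$$

The tensor $\mathcal C^1$ is called $\mathcal T^t$ in [12]. It is maintained exactly without storing $\mathcal A^t$, because the last formula in (3), for mode $N$, gives

$$
\mathbf T^{k+1}_{(N)}=\mathbf H_k^\top\begin{bmatrix}\mathbf T^k_{(N)}\\ \operatorname{vec}(\mathcal B^k)^\top\end{bmatrix}.
$$

### 3.2 iST-HOSVD

This algorithm updates mode $N$ as above and also forms the core by (4). The other factors are chosen during that process: for $j\ge2$ and $n=\pi_j$, the matrix $\bar{\mathbf U}_n^t$ is the left factor of $\operatorname{svd}_{R_n}(\mathbf C^{j-1}_{(n)})$.

## 4 Approximation error analysis

Denote the best approximation errors of the unfoldings and the residuals of the new slices by

$$
\tau_{n,t}:=e_{R_n}(\mathbf A^t_{(n)}),\qquad
\rho_{n,k}:=\begin{cases}
\|\mathscr P_n^\perp[\bar{\mathbf U}_n^k]\mathcal B^k\|,&n<N,\\[2pt]
\|\mathscr P_1^\perp[\bar{\mathbf V}_N^k]\operatorname{vec}(\mathcal B^k)\|,&n=N.
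\end{cases}
$$

Both theorems concern the algorithms of Sect. 3 in exact arithmetic, and hold for every $t\ge0$.

**Theorem 1** *The output of iT-HOSVD satisfies*

$$
\|\mathcal A^t-\bar{\mathcal A}^t\|
\le\sqrt{\sum_{n=1}^N\Big(\tau_{n,0}^2+\sum_{k=0}^{t-1}\rho_{n,k}^2\Big)}
\le\sum_{n=1}^N\Big(\tau_{n,0}+\sum_{k=0}^{t-1}\rho_{n,k}\Big). \tag{5}
$$

**Theorem 2** *For any processing ordering of the first $N-1$ modes, the output of iST-HOSVD satisfies*

$$
\|\mathcal A^t-\bar{\mathcal A}^t\|
\le\sqrt{\tau_{N,0}^2+\sum_{k=0}^{t-1}\rho_{N,k}^2+\sum_{n=1}^{N-1}\tau_{n,t}^2}
\le\tau_{N,0}+\sum_{k=0}^{t-1}\rho_{N,k}+\sqrt{\sum_{n=1}^{N-1}\tau_{n,t}^2}. \tag{6}
$$

The rightmost expressions are exactly the bounds of [12, Theorems 2 and 3]. In each theorem the second inequality follows from $\sqrt{a+b}\le\sqrt a+\sqrt b$, so only the first needs proof. We begin with a lemma that covers the left and right factors together.

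**Lemma 1** *In the recurrence (3), both $\|\mathscr P_1^\perp[\mathbf U_t]\mathbf M_t\|^2$ and $\|\mathscr P_1^\perp[\mathbf V_t]\mathbf M_t^\top\|^2$ are at most*

$$
e_R(\mathbf M_0)^2+\sum_{k=0}^{t-1}\|\mathscr P_1^\perp[\mathbf U_k]\mathbf B_k\|^2.
$$

*Proof* We have $\mathbf M_k\mathbf V_k=\mathbf U_k\boldsymbol\Sigma_k$ for all $k$. This holds for $k=0$ by (2), and inductively

$$
\mathbf M_{k+1}\mathbf V_{k+1}=[\,\mathbf M_k\mathbf V_k\ \ \mathbf B_k\,]\mathbf H_k=[\,\mathbf U_k\boldsymbol\Sigma_k\ \ \mathbf B_k\,]\mathbf H_k=\mathbf U_{k+1}\boldsymbol\Sigma_{k+1}.
$$

Taking the old basis $\mathbf Q=\mathbf U_k$ as the competitor in (2) gives

$$
\|\boldsymbol\Sigma_{k+1}\|^2\ge\big\|\mathbf U_k^\top[\,\mathbf U_k\boldsymbol\Sigma_k\ \ \mathbf B_k\,]\big\|^2=\|\boldsymbol\Sigma_k\|^2+\|\mathbf U_k^\top\mathbf B_k\|^2.
$$

Hence $\|\mathbf U_t^\top\mathbf M_t\|^2$ and $\|\mathbf M_t\mathbf V_t\|^2$ are both at least

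$$
\|\mathbf U_t^\top\mathbf M_t\mathbf V_t\|^2=\|\boldsymbol\Sigma_t\|^2\ge\|\boldsymbol\Sigma_0\|^2+\sum_{k=0}^{t-1}\|\mathbf U_k^\top\mathbf B_k\|^2.
$$

Subtract from $\|\mathbf M_t\|^2=\|\mathbf M_0\|^2+\sum_{k=0}^{t-1}\|\mathbf B_k\|^2$ and apply (1). □

For every incrementally updated mode $n$, the lemma says that

$$
\|\mathscr P_n^\perp[\bar{\mathbf U}_n^t]\mathcal A^t\|^2\le\tau_{n,0}^2+\sum_{k=0}^{t-1}\rho_{n,k}^2. \tag{7}
$$

This is its statement about $\mathbf U_t$ if $n<N$, and its statement about $\mathbf V_t$ if $n=N$.

*Proof of Theorems 1 and 2* Apply (1) to $\operatorname{vec}(\mathcal A^t)$ and the orthonormal matrix $\bar{\mathbf U}_N^t\otimes\cdots\otimes\bar{\mathbf U}_1^t$, and then to each step of (4). For either algorithm, this gives

$$
\|\mathcal A^t-\bar{\mathcal A}^t\|^2=\|\mathcal C^0\|^2-\|\mathcal C^N\|^2=\sum_{j=1}^N\|\mathscr P_{\pi_j}^\perp[\bar{\mathbf U}^t_{\pi_j}]\mathcal C^{j-1}\|^2. \tag{8}
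$$

Fix $j$ and put $n=\pi_j$. The products leading from $\mathcal A^t$ to $\mathcal C^{j-1}$ do not increase norms. They act in modes other than $n$, so they commute with $\mathscr P_n^\perp[\mathbf Q]$. Therefore, for every orthonormal $\mathbf Q$,

$$
\|\mathscr P_n^\perp[\mathbf Q]\mathcal C^{j-1}\|\le\|\mathscr P_n^\perp[\mathbf Q]\mathcal A^t\|. \tag{9}
$$

If mode $n$ is updated incrementally, take $\mathbf Q=\bar{\mathbf U}_n^t$. The $j$th term of (8) is then at most the right-hand side of (7). In iT-HOSVD this covers all modes, which proves (5).

In iST-HOSVD it covers mode $N$. For $n<N$, let $\mathbf Q$ be the left factor of $\operatorname{svd}_{R_n}(\mathbf A^t_{(n)})$. By (1) and (2), the factor $\bar{\mathbf U}_n^t$ is optimal for $\mathcal C^{j-1}$. Together with (9), this gives

$$
\|\mathscr P_n^\perp[\bar{\mathbf U}_n^t]\mathcal C^{j-1}\|\le\|\mathscr P_n^\perp[\mathbf Q]\mathcal C^{j-1}\|\le\|\mathscr P_n^\perp[\mathbf Q]\mathcal A^t\|=\tau_{n,t}.
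$$

Substitution in (8) proves (6). □

## 5 An example with equality

Let $N=3$, $(R_1,R_2,R_3)=(2,2,2)$ and $0<\varepsilon<1$. Let the nonzero entries of $\mathcal A^0\in\mathbb R^{3\times3\times3}$ be

$$
a_{111}=a_{222}=1,\qquad a_{123}=a_{231}=a_{312}=\varepsilon,
$$

and let every $\mathcal B^k$ have the single nonzero entry $b_{12}=\varepsilon$. Each unfolding of $\mathcal A^0$ has orthogonal rows with squared norms $1+\varepsilon^2$, $1+\varepsilon^2$ and $\varepsilon^2$. Thus $\tau_{n,0}=\varepsilon$, and each initial factor $\bar{\mathbf U}_n^0$ spans the first two coordinate vectors. These spans persist, for the following reasons.

- In mode 3, the vector $\operatorname{vec}(\mathcal B^k)$ is orthogonal to the two retained rows and shorter than both. It is discarded, and $\rho_{3,k}=\varepsilon$.
- In modes 1 and 2 of iT-HOSVD, the new columns lie in the retained space, so $\rho_{1,k}=\rho_{2,k}=0$.
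- In modes 1 and 2 of iST-HOSVD, the matrix being truncated has orthogonal rows. The first two have norm at least $1$, and the third has norm $\varepsilon$. The same holds for $\mathbf A^t_{(1)}$ and $\mathbf A^t_{(2)}$, so $\tau_{1,t}=\tau_{2,t}=\varepsilon$.

Both algorithms therefore keep exactly the entries $a_{111}$ and $a_{222}$, and their error is $\varepsilon\sqrt{t+3}$. The first inequalities in (5) and (6) are equalities for every $t$. On the same data, the bounds of [12] are $(t+3)\varepsilon$ and $(t+1+\sqrt2)\varepsilon$.

## 6 Conclusions and future work

The error bounds for iT-HOSVD and iST-HOSVD follow from the growth of the retained singular values and a telescoping sum over the modes. The same argument gives stronger bounds, which cannot be improved by a constant factor in general. It relies on exact orthonormality of the factors, and the effect of rounding errors over long streams is left for future work.

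## References

1. Baker, C.G., Gallivan, K.A., Van Dooren, P.: Low-rank incremental methods for computing dominant singular subspaces. Linear Algebra Appl. **436**, 2866–2888 (2012)
2. Brand, M.: Fast low-rank modifications of the thin singular value decomposition. Linear Algebra Appl. **415**(1), 20–30 (2006)
3. Chahlaoui, Y., Gallivan, K., Van Dooren, P.: Recursive calculation of dominant singular subspaces. SIAM J. Matrix Anal. Appl. **25**(2), 445–463 (2003)
4. De, S., Li, Z., Kolla, H., Phipps, E.T.: Efficient computation of Tucker decomposition for streaming scientific data compression. arXiv:2308.16395 (2023)
5. De Lathauwer, L., De Moor, B., Vandewalle, J.: A multilinear singular value decomposition. SIAM J. Matrix Anal. Appl. **21**(4), 1253–1278 (2000)
6. De Lathauwer, L., De Moor, B., Vandewalle, J.: On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors. SIAM J. Matrix Anal. Appl. **21**(4), 1324–1342 (2000)
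7. Eckart, C., Young, G.: The approximation of one matrix by another of lower rank. Psychometrika **1**(3), 211–218 (1936)
8. Ghashami, M., Liberty, E., Phillips, J.M., Woodruff, D.P.: Frequent Directions: simple and deterministic matrix sketching. arXiv:1501.01711 (2015)
9. Himpe, C., Leibner, T., Rave, S.: Hierarchical approximate proper orthogonal decomposition. arXiv:1607.05210 (version dated June 2017)
10. Staykov, S.: Incremental SVD for large-scale dynamic matrices: accuracy, subspace stability, refresh strategies, and financial factor-based risk models. arXiv:2605.24514 (2026)
11. Vannieuwenhoven, N., Vandebril, R., Meerbergen, K.: A new truncation strategy for the higher-order singular value decomposition. SIAM J. Sci. Comput. **34**(2), A1027–A1052 (2012)
12. Zeng, C., Ng, M.K., Jiang, T.-X.: Incremental algorithms for truncated higher-order singular value decompositions. BIT Numer. Math. **64**, Article 4 (2024)
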